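\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\bbE}{\mathbb E}
\newcommand{\bbP}{\mathbb P}
\newcommand{\cG}{\mathcal G}
\newcommand{\cC}{\mathcal C}
\newcommand{\dd}{\mathrm d}
\newcommand{\eps}{\varepsilon}

\title{The Diameter and Components of Sparse and\\ Extremely Sparse Exchangeable Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the diameter and the component structure of the two standard families of sparse exchangeable networks: edge-exchangeable graph frequency models and Caron--Fox graphs. For arbitrary weights, with no regular variation assumption, we find the diameter up to an absolute additive constant, and the asymptotic number of vertices outside the giant component. In the edge-exchangeable case, an integral test gives the almost sure limit superior of the size of the other components. It shows that the diameter is unbounded exactly when the sequence is extremely sparse along a subsequence. For power-law weights of index $\alpha<1$ with $2/(1-\alpha)\notin\mathbb N$, the diameter is almost surely eventually equal to $\lceil 2/(1-\alpha)\rceil$. For the extremely sparse RapidBeta model, it is concentrated on two explicit consecutive integers, asymptotic to $\log N/\log\log N$. Corresponding formulas hold for Caron--Fox graphs.
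\end{abstract}

\section{Introduction}

Large empirical networks tend to have few edges per node, one component that holds most of the nodes, and short paths inside that component. A generative model should be judged on all three features. For exchangeable models, the first has been studied in detail. Much less is known about the other two.

Since node-exchangeable graphs cannot be sparse, statisticians work with other symmetries. One is the Kallenberg exchangeability of \citet{CF17}. Another is edge exchangeability \citep{CCB16,CD18}. The standard models of both kinds give each node a weight, usually drawn from a completely random measure (CRM), and join two nodes at a rate governed by the product of their weights. \citet{VR15} showed that such Kallenberg-exchangeable graphs have a giant component under a regularity condition. \citet{E25} characterised the edge-exchangeable sequences that are connected from some time on. To our knowledge, the diameter has not been determined in either framework.

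Recently, \citet{KGC25} and \citet{K26} pushed both frameworks to the \emph{extremely sparse} regime, in which a graph on $N$ nodes has $N^{1+o(1)}$ edges. \citet{K26} observes a giant component in simulations of the RapidBeta model. He notes the lack of precise results on this component for edge-exchangeable graphs, and leaves the small-world property open. Behind these questions is a more basic one: does extreme sparsity change the geometry of the network, or only its edge count?

We answer these questions for every choice of weights. A graph frequency model with $N^{1+\delta}$ or more edges has bounded diameter, and its components other than the giant have bounded size. For power-law weights we identify both quantities exactly. They pass through infinitely many phase transitions as the tail index approaches one. Both are unbounded precisely when the model is extremely sparse along a subsequence. For RapidBeta, the diameter is asymptotic to $\log N/\log\log N$. This is also the diameter of the Barab\'asi--Albert model \citep{BR04}, the non-exchangeable benchmark of \citet{K26}.

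Section~\ref{sec:models} puts the two frameworks in a common form. Section~\ref{sec:general} states the results for arbitrary weights. Section~\ref{sec:rv} treats regular and rapid variation, and Section~\ref{sec:rb} gives sharp results for RapidBeta. The proofs are in the appendix.

\section{Exchangeable graph sequences}\label{sec:models}

Throughout, $\cG_t$ is the graph at time $t$, with loops and then isolated vertices removed. It has $N_t$ vertices and $N^{(e)}_t$ edges, counted with multiplicity. We write $\cC_t$ for the component of the vertex of largest weight, and $D_t$ for the diameter of $\cC_t$. We write $L_t$ for the size of the largest other component, with $L_t=1$ if there is none.

\subsection{Edge-exchangeable models}

Let $1>w_1\ge w_2\ge\dots>0$ be an infinite summable sequence. If it is random, we condition on it. Each pair $\{i,j\}$ receives its first edge at an independent exponential time of rate $\mu_{ij}$.
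\begin{itemize}
\item In the \emph{graph frequency model} \citep{CCB16}, an edge $\{i,j\}$ is added with probability $w_iw_j$ at each integer time. Thus $\mu_{ij}=-\log(1-w_iw_j)$ and $t\in\mathbb N$.
\item In the \emph{Poisson model} \citep{J18}, edges $\{i,j\}$ arrive at rate $\mu_{ij}=w_iw_j$.
\item More generally, a model is \emph{comparable} if $\mu_{ij}/(w_iw_j)$ is bounded away from $0$ and $\infty$. This allows for communities or covariates with bounded effects.
\end{itemize}
The Hollywood graph of \citet{CD18} is the Poisson model with Poisson--Dirichlet weights, indexed by its number of edges \citep[Section 7]{J18}.

\subsection{The Caron--Fox model}

Let $\nu\ne0$ be a measure on $(0,\infty)$ with $\int\min(1,w)\,\nu(\dd w)<\infty$. At time $t$, the weights form a Poisson process of intensity $t\nu$. Given the weights, the pairs $\{i,j\}$ carry independent Poisson$(2w_iw_j)$ numbers of edges.

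\subsection{A common parametrisation}

Set $r=1$ for edge-exchangeable models and $r=2$ for the Caron--Fox model. Define
\[
S=t^{1-r}\sum_i w_i,\qquad n=rt^rS^2,\qquad \pi_i=\frac{w_i}{\sum_jw_j},\qquad d_i=n\pi_i=rtSw_i .
\]
In the Poisson and Caron--Fox models, the pair $\{i,j\}$ then carries a Poisson$(d_id_j/n)$ number of edges. Let
\[
g(z)=\sum_i\pi_ie^{-d_i(1-z)},\qquad 0\le z\le1,
\]
let $q$ be the smallest fixed point of $g$, and put
\begin{equation}\label{eq:kappa}
\lambda=g'(q),\qquad \kappa=\frac{\log(nq/\lambda)}{\log(1/\lambda)} .
\end{equation}
These quantities depend only on $t$ and the weights. We will see that $q$ and $\lambda$ tend to zero. Informally, $n$ is twice the number of edges, while $q$ and $\lambda$ are the proportions of edge ends at vertices of degree one and two. About $nq\lambda^{k-1}=\lambda^{k-\kappa}$ trees of depth $k$ hang from the rest of the graph, so $\kappa$ is the largest depth one expects to see.

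\section{Geometry for arbitrary weights}\label{sec:general}

Our first theorem places no regularity condition on the weights.

\begin{theorem}\label{thm:main}
Consider the graph frequency model or the Poisson model with any weights, or the Caron--Fox model with any $\nu$. For every $\eps>0$, with high probability,
\begin{equation}\label{eq:main}
2\kappa-2-\eps\le D_t\le2\kappa+2+r+\eps ,
\end{equation}
and $\cC_t$ contains at least $(1-\eps)N_t$ vertices at mutual distance at most $r+2$. Moreover,
\begin{equation}\label{eq:outside}
N_t-|\cC_t|=(1+o_{\bbP}(1))\,nq^2+O_{\bbP}(1).
\end{equation}
\end{theorem}

The role of the dual branching mean $\lambda$ in diameter problems is due to \citet{FR07}, \citet{BJR07} and \citet{RW10}. They treat degree distributions that converge with finite mean, or Erd\H{o}s--R\'enyi graphs. Here the weights may be lacunary, and $\lambda$ may decay at any speed or oscillate between speeds. The main difficulty is to keep the error bounded in all of these cases.

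For edge-exchangeable sequences, we can also follow the small components along the whole trajectory. Define
\[
\psi(t)=\sum_iw_ie^{-tw_i},\qquad
k^*=\sup\Big\{k\in\mathbb N:\int_0^\infty\psi(t)^k\,\dd t=\infty\Big\}\in\{1,2,\dots,\infty\}.
\]

\begin{theorem}\label{thm:test}
In every comparable model, $\limsup_{t\to\infty}L_t=k^*$ almost surely.
\end{theorem}

The case $k^*=1$ is the connectedness criterion of \citet{E25}, specialised to these models, and we borrow his use of the Kochen--Stone lemma. The opposite case, $k^*=\infty$, turns out to be extreme sparsity.

\begin{theorem}\label{thm:dich}
In the graph frequency model or the Poisson model, the following holds almost surely.
\begin{enumerate}
\item[(i)] If $k^*<\infty$, then $\displaystyle\limsup_{t\to\infty}\frac{\log N_t}{\log N_t^{(e)}}<1$ and $\displaystyle\limsup_{t\to\infty}D_t\le2k^*+2$.
\item[(ii)] If $k^*=\infty$, then $\displaystyle\limsup_{t\to\infty}\frac{\log N_t}{\log N_t^{(e)}}=1$ and $\displaystyle\limsup_{t\to\infty}D_t=\infty$.
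\end{enumerate}
\end{theorem}

\section{Regular and rapid variation}\label{sec:rv}

In this section and the next, we assume $\int w^2\nu(\dd w)<\infty$ in the Caron--Fox model. For power-law weights, the window in \eqref{eq:main} can be closed.

\begin{theorem}\label{thm:power}
Let $0<\alpha<1$. As $y\downarrow0$, assume that $\#\{i:w_i>y\}=y^{-\alpha+o(1)}$ if $r=1$, and that $\nu(y,\infty)=y^{-\alpha+o(1)}$ if $r=2$. Put $x=r/(1-\alpha)$. Then
\[
\lceil2x\rceil-1+r\le D_t\le\lfloor2x\rfloor+r,\qquad \lceil x\rceil-1\le L_t\le\lfloor x\rfloor .
\]
This holds almost surely for all large $t$ in every comparable model and in the Hollywood graph. It holds with high probability in the Caron--Fox model.
\end{theorem}

The bounds on $D_t$ coincide unless $2x$ is an integer, and those on $L_t$ coincide unless $x$ is an integer. When $r=1$, the diameter is $3$ for $\alpha<1/3$, is $4$ for $1/3<\alpha<1/2$, is $5$ for $1/2<\alpha<3/5$, and so on. The theorem covers three-parameter Beta, Poisson--Dirichlet and generalised gamma weights. For instance, the Beta process with $\alpha=0.7$ simulated by \citet{K26} has $D_t=7$ and $L_t=3$ from some time on.

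The closest earlier results concern graphs with i.i.d.\ degrees or weights of infinite mean. \citet{HHZ04,HHZ05} found typical distances $2$ or $3$ in the configuration model and studied its small components. For Pareto weights at the connectivity scale, \citet{AAHM26} proved that, with high probability, the second component has at most $1/(1-\alpha)$ vertices and the diameter is at most $2\lfloor1/(1-\alpha)\rfloor+3$. The threshold $1/(1-\alpha)$ is therefore already present in their upper bounds.

We now turn to the rate measures of the extreme sparsity theorem of \citet{K26}. From here on, when $r=1$, the weights form a Poisson process on $(0,1)$ of intensity $\nu$, with $\int w\,\nu(\dd w)<\infty$.

\begin{theorem}\label{thm:rapid}
Assume that $\nu$ has a density with $\nu(w)\sim cw^{-2}\ell(1/w)$ as $w\downarrow0$, where $c>0$ and $\ell$ is slowly varying. Then
\[
D_t\sim\frac{2\log N_t}{\log(1/\ell(t))} ,
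\]
almost surely in every comparable model, and in probability in the Caron--Fox model. In particular, if $\ell(x)=(\log x)^a$ with $a<-1$, then $D_t\sim(2/|a|)\log N_t/\log\log N_t$.
\end{theorem}

\section{The RapidBeta process}\label{sec:rb}

The extremely sparse RapidBeta process of \citet{K26} has parameters $\eta,\xi>0$ and $0\le\tau<1$, and density
\[
\nu(w)=\frac{\eta}{1-\tau}\,\frac{(1-w)^{\xi-1}}{w^{2}}\int_0^{1-\tau}\frac{1-v}{\Gamma(v)}\,w^{v}\,\dd v,\qquad 0<w<1 .
\]
Since $(1-v)/\Gamma(v)=v+O(v^2)$, it satisfies, with $c=\eta/(1-\tau)$,
\begin{equation}\label{eq:rb}
\nu(w)=\frac{c}{w^2\log^2(1/w)}\Big(1+O\Big(\frac1{\log(1/w)}\Big)\Big),\qquad w\downarrow0 .
\end{equation}

\begin{theorem}\label{thm:rb}
Assume \eqref{eq:rb} in the graph frequency, Poisson or Caron--Fox model, and let
\[
a_t=\frac{r\log t}{\log\log t+\frac12\log(S/c)} .
\]
For every $\eps>0$, with high probability,
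\[
\lfloor a_t-\eps\rfloor+r+1\le D_t\le\lfloor a_t+\eps\rfloor+r+1 .
\]
Moreover, in probability,
\[
L_t\sim\frac{\log N_t}{\log\log N_t},\qquad N_t-|\cC_t|\sim\frac{rc^2t^r}{\log^2t} .
\]
\end{theorem}

Thus the total mass $S$ determines the diameter exactly, with high probability, whenever $a_t$ stays away from the integers.

\section{Conclusion}

Extreme sparsity was defined by counting edges. For graph frequency models, we have shown that it has a geometric meaning: it is the only regime in which the diameter and the small components can grow. The growth comes from rare, deep trees that hang from the hubs. Typical distances remain at most $r+2$ for every choice of weights, so no new rate measure can make them grow.

Some questions remain. At the critical exponents of Theorem~\ref{thm:power}, and when $a_t$ is close to an integer in Theorem~\ref{thm:rb}, we obtain two possible diameters but not their probabilities. Our results are also asymptotic, and the errors in Theorem~\ref{thm:rb} vanish slowly. Finally, the proofs rely on the approximate product form of the rates. The examples of \citet{J18} show that general edge-exchangeable graphs can have a very different geometry.

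\begin{thebibliography}{99}
\bibitem[Andreis et al.(2026)]{AAHM26} L. Andreis, L. Avena, R. S. Hazra and E. Matteini. Inhomogeneous random graphs: how heavy tails reshape connectivity. arXiv:2610.29564, 2026.
\bibitem[Bollob\'as et al.(2007)]{BJR07} B. Bollob\'as, S. Janson and O. Riordan. The phase transition in inhomogeneous random graphs. \emph{Random Structures Algorithms} 31:3--122, 2007.
\bibitem[Bollob\'as and Riordan(2004)]{BR04} B. Bollob\'as and O. Riordan. The diameter of a scale-free random graph. \emph{Combinatorica} 24:5--34, 2004.
\bibitem[Cai et al.(2016)]{CCB16} D. Cai, T. Campbell and T. Broderick. Edge-exchangeable graphs and sparsity. \emph{Advances in Neural Information Processing Systems} 29, 2016.
\bibitem[Caron and Fox(2017)]{CF17} F. Caron and E. Fox. Sparse graphs using exchangeable random measures. \emph{J. R. Stat. Soc. B} 79:1295--1366, 2017.
\bibitem[Crane and Dempsey(2018)]{CD18} H. Crane and W. Dempsey. Edge exchangeable models for interaction networks. \emph{J. Amer. Statist. Assoc.} 113:1311--1326, 2018.
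\bibitem[Eriksson(2025)]{E25} E. Eriksson. Edge exchangeable graphs: connectedness, Gaussianity and completeness. arXiv:2501.09511, 2025.
\bibitem[Fernholz and Ramachandran(2007)]{FR07} D. Fernholz and V. Ramachandran. The diameter of sparse random graphs. \emph{Random Structures Algorithms} 31:482--516, 2007.
\bibitem[van der Hofstad et al.(2004)]{HHZ04} R. van der Hofstad, G. Hooghiemstra and D. Znamenski. Distances in random graphs with infinite mean degrees. arXiv:math/0407091, 2004.
\bibitem[van der Hofstad et al.(2005)]{HHZ05} R. van der Hofstad, G. Hooghiemstra and D. Znamenski. Random graphs with arbitrary i.i.d. degrees. arXiv:math/0502580, 2005.
\bibitem[Janson(2018)]{J18} S. Janson. On edge exchangeable random graphs. \emph{J. Stat. Phys.} 173:448--484, 2018.
\bibitem[Kilian(2026)]{K26} V. Kilian. A generative model for extremely sparse edge-exchangeable networks. arXiv:2606.22105, 2026.
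\bibitem[Kilian et al.(2025)]{KGC25} V. Kilian, B. Guedj and F. Caron. Rapidly varying completely random measures for modeling extremely sparse networks. arXiv:2505.13206, 2025.
\bibitem[Kochen and Stone(1964)]{KS64} S. Kochen and C. Stone. A note on the Borel--Cantelli lemma. \emph{Illinois J. Math.} 8:248--251, 1964.
\bibitem[Norros and Reittu(2006)]{NR06} I. Norros and H. Reittu. On a conditionally Poissonian graph process. \emph{Adv. Appl. Probab.} 38:59--75, 2006.
\bibitem[Riordan and Wormald(2010)]{RW10} O. Riordan and N. Wormald. The diameter of sparse random graphs. \emph{Combin. Probab. Comput.} 19:835--926, 2010.
\bibitem[Sellke(1983)]{S83} T. Sellke. On the asymptotic distribution of the size of a stochastic epidemic. \emph{J. Appl. Probab.} 20:390--394, 1983.
\bibitem[Veitch and Roy(2015)]{VR15} V. Veitch and D. M. Roy. The class of random graphs arising from exchangeable random measures. arXiv:1512.03099, 2015.
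\end{thebibliography}

\appendix

\section{Notation and conventions}

Limits are taken as $t\to\infty$, and inequalities are claimed for large $t$. ``With high probability'' (whp) means with probability tending to one. We write $f\asymp f'$ if $f=O(f')$ and $f'=O(f)$. The positive constants $C$ and $c_0$ may change from line to line, but do not depend on $t$.

We work conditionally on the weights. Some properties of random weights are shown only in probability. Every sequence of times has a subsequence along which they hold almost surely, so we may treat them as deterministic when proving a statement in probability.

Let $G$ be the multigraph on all indices with independent Poisson$(d_id_j/n)$ multiplicities. For fixed $b\ge1$, let $G^b\supseteq G$ be obtained by adding independent Poisson$((b-1)d_id_j/n)$ edges. A graph $G'$ is \emph{intermediate} if $G\subseteq G'\subseteq G^b$ as simple graphs. Put
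\[
R=\log^2n,\qquad H=\{i:w_i\ge t^{-1/2}\log t\},\qquad K=\{i:d_i>R\},\qquad h=1-\pi(H),\qquad m=g(0).
\]
Vertices outside $K$ are called \emph{light}. For a set $J$ of vertices and $y>0$, let
\[
d_J=\sum_{i\in J}d_i,\qquad \rho(J)=\sum_{i\notin J}\pi_i\min(1,d_i),\qquad B(y)=\{i\in K:w_i\le y\}.
\]

\section{Main lemmas}

\subsection{Hubs and the generating function}

\begin{lemma}\label{lem:hubs}
We have $h\to0$, $|H|\to\infty$, $H\subseteq K$ and $m\to0$. With probability $1-O(1/t)$, the following hold in $G$.
\begin{enumerate}
\item[(a)] Any two vertices of $H$ are within distance $r$, and every vertex of $K$ is within distance $1$ of $H$.
\item[(b)] If $S=O(1)$, any two vertices of $K$ are within distance $r+1$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $r=1$, clearly $h\to0$ and $|H|\to\infty$. If $r=2$, choose $w_0$ with $\nu(w_0,\infty)>0$. Whp the set $A=\{i:w_i>w_0\}$ has at least $c_0t$ elements, so $S\ge c_0$ and $|H|\to\infty$. The weight outside $H$ has mean $o(t)$, so $h\to0$. Also $\bbE|H|=O(t^{3/2})$, so $|H|\le t^2$ whp. In both cases $d_i\ge c_0n^{1/4}$ on $H$, which gives $H\subseteq K$ and $m\le h+o(1)$. Note that $|K|\le n$, because $\sum_id_i=n$.

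A vertex of $K\setminus H$ has no edge to $H$ with probability at most $e^{-R/2}$. If $r=1$, two vertices of $H$ are non-adjacent with probability at most $e^{-\log^2t}$, and a vertex of $K\setminus\{1\}$ is non-adjacent to vertex $1$ with probability at most $e^{-\pi_1R}$. Union bounds finish this case.

If $r=2$, two vertices of $H$ have no common neighbour in $A$ with probability at most $e^{-c_0\log^2t}$, which gives (a). For (b), take $i,j\in K$, so that $w_i,w_j\ge c_0t^{-1}\log^2t$. Split $A\setminus\{i,j\}$ into two halves. By Chernoff's bound, outside an event of probability $2e^{-c_0\log^2t}$, vertex $i$ has at least $c_0\log^2t$ neighbours in the first half, and $j$ has as many in the second. These two sets are not joined by an edge with probability at most $e^{-c_0\log^4t}$. Take a union bound over the $O(t^4)$ pairs.
\end{proof}

For $x\ge1$ we have $\min(2\lfloor x\rfloor+1,2\lfloor x+\frac12\rfloor)=\lfloor2x\rfloor$. On the event that (a) and (b) hold, every intermediate graph therefore satisfies:
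\begin{equation}\label{eq:parity}
\text{if $\cC_t$ lies within distance $\lfloor x\rfloor$ of $K$ and $\lfloor x+\tfrac12\rfloor$ of $H$, then } D_t\le\lfloor2x\rfloor+r .
\end{equation}

\begin{lemma}\label{lem:g}
We have $g(z)\le m^{1-z}$ on $[0,1]$, $g'(1/4)\le4\sqrt m$, $m\le q\sim m$ and $\lambda\le4\sqrt q$. Moreover, $0\le\kappa\le1+\log n/\log(1/\lambda)$, and
\begin{equation}\label{eq:logconvex}
g'(z)\le g'(y)^{1-4(z-y)},\qquad0\le y\le z\le1/4 .
\end{equation}
\end{lemma}

\begin{proof}
The first bound is Jensen's inequality. By convexity, $g'(1/4)\le4g(1/2)\le4\sqrt m$. Hence $m\le g(z)\le m+4\sqrt m\,z$ on $[0,1/4]$, so $m\le q\le m/(1-4\sqrt m)$ and $\lambda\le4\sqrt q$. Since $d_i\le n$, we have $\lambda\le nq\le n$, which gives the bounds on $\kappa$. Finally, $g'$ is log-convex, with $g'(y)\le g'(1/2)\le2/e<1$. Interpolating between $y$ and $1/2$ gives \eqref{eq:logconvex}.
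\end{proof}

\subsection{The largest distance to the hubs}

\begin{lemma}\label{lem:depth}
Fix $\eps>0$ and $\theta\ge0$. Let $J\supseteq H$ satisfy $\rho(J)\le\lambda^{\theta-o(1)}$, and let $k\ge\max(1,\kappa-\theta+\eps)$ be an integer. Then whp no vertex of $G$ is at a finite distance greater than $k$ from $J$.
\end{lemma}

\begin{proof}
We may assume that $\eps<1$ and $k\le\kappa+2$. Let $V_j$ be the set of vertices at distance $j$ from $J$, and put
\[
J_j=V_0\cup\dots\cup V_j,\qquad Z_j=\sum_{i\notin J_j}\pi_i,\qquad U_j=\sum_{i\notin J_j}\pi_id_i .
\]
Given $\mathcal F_j=\sigma(V_0,\dots,V_j)$, the vertices $i\notin J_j$ join $V_{j+1}$ independently, with probabilities $1-e^{-d_i\pi(V_j)}$. Hence
\begin{equation}\label{eq:layers}
\bbE\pi(V_1)\le\rho(J),\qquad \bbE[\pi(V_{j+1})\mid\mathcal F_j]\le U_j\pi(V_j),\qquad \bbE[\,|V_{k+1}|\mid\mathcal F_k]\le nZ_1\pi(V_k).
\end{equation}

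\paragraph{Threshold representation.} We use the device of \citet{S83}. Let $\zeta_i$ be independent exponential variables of rates $d_i$. By lack of memory, we may realise the layers through $J_{j+1}=J\cup\{i:\zeta_i\le\pi(J_j)\}$. Then $Z_0\le h$, $Z_{j+1}=F(Z_j)$ and $U_{j+1}=F_1(Z_j)$, where
\[
F(z)=\sum_{i\notin J}\pi_i\mathbf 1_{\zeta_i>1-z},\qquad F_1(z)=\sum_{i\notin J}\pi_id_i\mathbf 1_{\zeta_i>1-z} .
\]
Both functions are nondecreasing. For $z\le1/2$,
\begin{equation}\label{eq:F}
\bbE F(z)\le g(z),\quad \bbE F_1(z)\le g'(z),\quad \operatorname{Var}F(z)\le g'(z)/n,\quad \operatorname{Var}F_1(z)\le C/n .
\end{equation}
By Markov's inequality and Lemma~\ref{lem:g}, whp
\begin{equation}\label{eq:Z1}
Z_1\le q^{1-h}\log(1/\lambda)\le q\lambda^{-o(1)} .
\end{equation}

\paragraph{Contraction of the layers.} We claim that there are deterministic $u_j$ such that whp $U_j\le u_j$ for all $1\le j<k$, and $\prod_{1\le j<k}u_j\le\lambda^{k-1-o(1)}$.

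Suppose first that $\lambda\le n^{-1/10}$, so that $k\le13$. We have $U_j\le U_1$, and $\bbE U_1\le g'(q+h)\le\lambda^{1-4h}$ by \eqref{eq:logconvex}. So we may take $u_j=\lambda^{1-4h}\log(1/\lambda)$.

Suppose now that $\lambda>n^{-1/10}$. Put $\delta=n^{-1/3}$ and $z_j=q+2^{-j}h+2\delta$. Since $g'\le1/2$ on $[0,1/4]$, we have $g(z_j)+\delta\le z_{j+1}$. Also $k=O(\log n)$. By \eqref{eq:F} and Chebyshev's inequality, with probability $1-O(kn^{-1/3})$,
\[
F(z_j)\le g(z_j)+\delta\quad\text{and}\quad F_1(z_j)\le g'(z_j)+\delta\qquad\text{for all }0\le j\le k .
\]
On this event, induction gives $Z_j\le z_j$, and then \eqref{eq:logconvex} gives
\[
U_{j+1}\le u_{j+1}:=\lambda^{1-4(z_j-q)}(1+\delta/\lambda).
\]
The claim follows, because $\sum_{j<k}(z_j-q)\le2h+2k\delta\to0$ and $k\delta/\lambda\to0$.

\paragraph{Conclusion.} The event $\{U_1\le u_1,\dots,U_j\le u_j\}$ belongs to $\mathcal F_j$. Iterating \eqref{eq:layers} on these events and using \eqref{eq:Z1}, we obtain
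\[
\bbP(V_{k+1}\ne\emptyset)\le o(1)+\rho(J)\,nq\lambda^{k-1-o(1)}\le o(1)+\lambda^{\theta+k-\kappa-o(1)}\to0 .\qedhere
\]
\end{proof}

\subsection{Isolated and hanging trees}

A tree $T$ is \emph{admissible} if it has at most $R$ vertices, and these are distinct light vertices of $G$. An admissible tree with at least two vertices is \emph{isolated} if the edges of $G^b$ that meet it are exactly its own edges, each occurring once and belonging to $G$. A rooted admissible tree \emph{hangs from} $B\subseteq K$ if the same holds except for exactly one more edge, which belongs to $G$ and joins the root to $B$. The endpoint of that edge in $B$ is the \emph{anchor}.

Let $s(v)$ be the number of children of $v$. The pairs that meet $T$ have total intensity at most $bd_T$ in $G^b$. Therefore
\begin{equation}\label{eq:tree}
\bbP(T\text{ is isolated})\ge n\prod_{v\in T}\pi_vd_v^{\deg(v)-1}e^{-bd_v},\qquad
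\bbP(T\text{ hangs from }B)\ge n\pi(B)\prod_{v\in T}\pi_vd_v^{s(v)}e^{-bd_v}.
\end{equation}

\begin{lemma}\label{lem:count}
Fix a family of admissible trees. Let $Y$ be the number that are isolated, or the number that hang from $B$. Then $\operatorname{Var}Y\le\bbE Y+O(R^4/n)(\bbE Y)^2$.
\end{lemma}

\begin{proof}
A counted tree is a component of the subgraph of $G^b$ induced by the light vertices, and its root, if any, is determined. Distinct trees that share a vertex thus give disjoint events. For vertex-disjoint $T$ and $T'$, the joint probability is the product of the two probabilities times $e^{bd_Td_{T'}/n}\le e^{bR^4/n}$.
\end{proof}

\begin{lemma}\label{lem:deep}
Let $b=1$, and fix $\eps>0$ and $\theta\ge0$. Let $B\subseteq K$ satisfy $\pi(B)\ge\lambda^{\theta+o(1)}$, and let $1\le k\le\kappa-\theta-\eps$. Then whp at least two trees with exactly $k$ generations hang from $B$.
\end{lemma}

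\begin{proof}
We use the labelled branching process of \citet{NR06}. Each individual independently gets label $i$ with probability $\pi_i$, and then has Poisson$(d_i)$ children. Call the resulting tree $\mathcal T$. Its offspring generating function is $g$. For admissible $T$, the last product in \eqref{eq:tree} is the probability that $\mathcal T=T$ as an unordered labelled tree. So the number $Y$ of trees in the statement satisfies
\[
\bbE Y\ge n\pi(B)\,\bbP(\mathcal T\text{ is admissible and has exactly $k$ generations}).
\]

\paragraph{Depth.} Let $q_0=0$ and $q_{j+1}=g(q_j)$. Then $\mathcal T$ has exactly $k$ generations with probability $q_k-q_{k-1}$. We have $q-q_j\le2^{-j}q$, and \eqref{eq:logconvex} gives $g'(q_j)\ge\lambda^{1+8(q-q_j)}$. By convexity,
\[
n(q_k-q_{k-1})\ge nm\prod_{j=0}^{k-2}g'(q_j)\ge nm\lambda^{k-1+16q}\ge\lambda^{-\theta-\eps+o(1)} .
\]

\paragraph{Admissibility.} The tree $\mathcal T$ is finite with probability $q$. Under the conditional law $\bbP^*$ given this event, it is again a labelled branching process. The labels now have law $\pi^*_i=\pi_ie^{-d_i(1-q)}/q$, and label $i$ has Poisson$(qd_i)$ children. Note that
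\[
\pi_i^*\le\frac1{nq},\qquad \pi^*(K)\le\frac{e^{-R/2}}q .
\]
The offspring number $X$ satisfies $\bbE^*e^X=g(eq)/q\le1+(e-1)g'(eq)\le2$. If $|\mathcal T|>j$, then the first $j$ individuals in breadth-first order have at least $j$ children. Thus $\bbP^*(|\mathcal T|>j)\le(2/e)^j$. Given the first $j$ individuals and their offspring numbers, the next label has law $\pi^*$. Hence
\[
\bbP^*(\mathcal T\text{ is not admissible})\le(2/e)^{\lfloor R\rfloor}+\sum_{j\ge0}(2/e)^j\Big(\frac j{nq}+\frac{e^{-R/2}}q\Big)=O\Big(\frac1{nq}\Big).
\]
It follows that $\bbE Y\ge\pi(B)\big(\lambda^{-\theta-\eps+o(1)}-O(1)\big)\to\infty$. Now apply Lemma~\ref{lem:count}.
\end{proof}

Suppose that two trees with $k$ generations hang from anchors at distance at least $j$ in $G^b$. Their deepest vertices are then at distance at least $2k+j$ in every intermediate graph. They lie in $\cC_t$ on the event of Lemma~\ref{lem:hubs}(a). The next lemma controls $j$.

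\begin{lemma}\label{lem:anchor}
If $r=2$, assume $\int w^2\nu(\dd w)<\infty$. Fix an ordered family of rooted admissible trees, and let $B=B(y)$. Let $p_j$ be the probability that at least two of them hang from $B$, and that the anchors of the first two are within distance $j$ in $G^b$. Then
\[
p_{r-1}\le C\big(y/\pi(B)+y^2\big),\qquad p_r\le C\big(y/\pi(B)+ty^2\big).
\]
\end{lemma}

\begin{proof}
For each light vertex, first draw its numbers of edges to $B$ in $G$ and $G^b$. Then draw their endpoints independently from $\pi(\cdot\mid B)$. Which trees hang does not depend on these endpoints. Deleting the two trees does not change the distance between their anchors. So $p_j$ is at most the probability that two independent samples from $\pi(\cdot\mid B)$, independent of $G^b$, are within distance $j$.

The samples coincide with probability at most $Cy/\pi(B)$. Distinct samples are adjacent with probability at most $bty^2$ if $r=1$, and at most $2by^2$ if $r=2$. If $r=2$, they have a common neighbour with probability at most $4b^2y^2\sum_iw_i^2=O(ty^2)$.
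\end{proof}

\subsection{Bounds for all intermediate graphs}

\begin{lemma}\label{lem:robust}
Let $J\supseteq H$ and $B\subseteq K$.
\begin{enumerate}
\item[(a)] For $k\ge1$, the probability that some intermediate graph has a vertex at a finite distance greater than $k$ from $J$ is at most $b^{k+1}n\rho(J)g'(1/2)^{k-1}g(1/2)$.
\item[(b)] For $k\ge2$, the probability that some intermediate graph has a component of size at least $k$ that avoids $H$ is at most $n(4b\,g(1/2))^k$.
\item[(c)] Let $a\le1$ and $Q\subseteq\{i:a<d_i\le2\}$. Suppose that $k\le R$ and $k\max_{i\in Q}\pi_i\le\pi(Q)/2$. Put $\gamma=e^{-2b}a\pi(Q)/2$. Among paths on $k$ vertices of $Q$, the expected number that hang from $B$ by an end is at least $n\pi(B)\gamma^k$. If $k\ge2$, the expected number that are isolated is at least $n\gamma^k/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) A geodesic from $J$ gives a path $v_1,\dots,v_{k+1}$ of $G^b$ outside $J$, such that $v_1$ has an edge to $J$ in $G^b$ and no other $v_j$ has an edge to $J$ in $G$. These requirements concern distinct pairs, and $\pi(J)\ge1/2$. The expected number of such paths is at most
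\[
\sum_{v_1,\dots,v_{k+1}\notin J}b\min(1,d_{v_1})\prod_{j=1}^k\frac{bd_{v_j}d_{v_{j+1}}}n\prod_{j=2}^{k+1}e^{-d_{v_j}/2}.
\]
This sum factorises and gives the stated bound.

(b) The component contains a $k$-set $V$, disjoint from $H$, that is connected in $G^b$ and has no edge to $H$ in $G$. By \eqref{eq:cayley} below and $\pi(H)\ge3/4$, this has probability at most
\[
b^{k-1}n\Big(\prod_{v\in V}\pi_v\Big)d_V^{k-2}e^{-3d_V/4}\le(4b)^kk!\,n\prod_{v\in V}\pi_ve^{-d_v/2}.
\]
Now sum over $V$.

(c) Choose the vertices one at a time in \eqref{eq:tree}. At each step, the unused part of $Q$ has mass at least $\pi(Q)/2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We first work with $G$, which covers the Poisson and Caron--Fox models.

\paragraph{Diameter.} Apply Lemma~\ref{lem:depth} with $J=H$, $\theta=0$ and $k=\lceil\kappa+\eps/2\rceil$. Together with Lemma~\ref{lem:hubs}, it gives $D_t\le2k+r$ whp. For the lower bound, let $k=\lfloor\kappa-\eps/2\rfloor$. If $k\ge1$, Lemma~\ref{lem:deep} with $B=K$ and $\theta=0$ gives $D_t\ge2k$ whp. If $k\le0$, this is trivial. This proves \eqref{eq:main}.

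\paragraph{Typical distances.} Let $\Sigma=\sum_i\min(1,d_i)\ge|H|\to\infty$. All but at most one vertex have $\pi_i\le1/2$. Such a vertex is non-isolated with probability at least $1-e^{-d_i/2}\ge\min(1,d_i)/3$. By \eqref{eq:var} below, $N_t\ge\Sigma/4$ whp. The expected number of non-isolated vertices at distance more than $1$ from $H$ is at most $\sum_ihd_ie^{-d_i/2}\le h\Sigma=o(\Sigma)$. Whp all the other vertices of $\cG_t$ lie in $\cC_t$, at mutual distance at most $r+2$.

\paragraph{Vertices outside the giant.} Use the exploration of Lemma~\ref{lem:depth} with $J=H$. Since $\bbE Z_1\le q^{1-h}$, we have $Z_1\le q^{2/3}$ whp. Also $g(q^{2/3})\le m+4\sqrt m\,q^{2/3}\sim q$. By \eqref{eq:F} and $g'(1/4)\to0$, whp
\[
Z_2\le F(q^{2/3})\le(1+o(1))q+n^{-1/2}.
\]
Given $\mathcal F_2$, the number of edges with both ends outside $J_2$ is Poisson with mean at most $nZ_2^2/2$. Whp every vertex of $\cG_t\setminus\cC_t$ is an end of such an edge. This gives the upper bound in \eqref{eq:outside}.

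By \eqref{eq:tree}, the expected number of isolated edges with light ends is at least
\[
\frac n2\Big((m-O(e^{-R}))^2-\sum_i\pi_i^2e^{-2d_i}\Big)=\frac{nm^2}2-O(1).
\]
Lemma~\ref{lem:count} and $m\sim q$ give the lower bound.

\paragraph{The graph frequency model.} As a simple graph, this model is $G$ together with independent extra edges of intensities $t(\mu_{ij}-w_iw_j)\le Ctw_i^2w_j^2$. The extra intensity at vertex $i$ is at most $Ctw_i^2=C\pi_id_i$. So the expected number of extra edges that meet a vertex at $G$-distance more than $1$ from $H$ is at most $Cg'(h)\to0$. Whp the extra edges therefore leave the vertex sets of all components unchanged, and they can only shorten distances.

The two hanging trees used in the lower bound have at most $2R$ vertices, all light. They meet an extra edge with probability $O(R^3/n)$. All the conclusions thus carry over. \qed

\section{Proofs of Theorems~\ref{thm:test} and~\ref{thm:dich}}

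\subsection{Proof of Theorem~\ref{thm:test}}

Fix $k\ge2$. Let $V$ range over the $k$-subsets of $\{2,3,\dots\}$. Write $w_V=\sum_{v\in V}w_v$ and $a(V)=w_V^{-1}\prod_{v\in V}w_v$. We have
\[
\int_0^\infty\psi(t)^k\,\dd t=\sum_{i_1,\dots,i_k}\frac{w_{i_1}\cdots w_{i_k}}{w_{i_1}+\dots+w_{i_k}} .
\]
Terms with a repeated index, or an index equal to $1$, contribute $O(S^{k-1})$: bound that one factor by the denominator. So the integral diverges if and only if $\sum_Va(V)=\infty$.

Let $A_V$ be the event that $V$ is a component of $\cG_t$ at some integer time. Let $A_V'\supseteq A_V$ be the event that, at some time $t\ge1$, the set $V$ induces a connected graph and has no edge to vertex $1$. Splitting time into the intervals $[2^j,2^{j+1})$ and using \eqref{eq:cayley}, we get
\[
\bbP(A_V')\le C\Big(\prod_{v\in V}w_v\Big)w_V^{k-2}\sum_{j\ge0}2^{j(k-1)}e^{-c_02^jw_V}\le Ca(V).
\]
For a lower bound, take $t=\lceil1/w_V\rceil$ and let $u$ be the heaviest vertex of $V$. Since $tw_u\ge1/k$, each edge $\{u,v\}$ with $v\in V\setminus\{u\}$ is present with probability at least $c_0w_v$. Since $tw_V\le1+S$, no edge leaves $V$ with probability at least $c_0$. Hence $\bbP(A_V)\ge c_0\prod_{v\ne u}w_v\ge c_0a(V)$.

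\paragraph{Convergent case.} By Borel--Cantelli, only finitely many $A_V'$ occur. Each of these sets $V$ is eventually adjacent to vertex $1$. So, almost surely, for all large $t$,
\begin{equation}\label{eq:adjacent}
\text{every connected $k$-set that avoids vertex $1$ has an edge to vertex $1$.}
\end{equation}
In particular $L_t<k$.

\paragraph{Divergent case.} Components only grow. So $A_V$ and $A_{V'}$ are disjoint if $V\ne V'$ intersect. If $V\cap V'=\emptyset$, then $A_V'$ and $A_{V'}'$ are independent. In both cases, $\bbP(A_V\cap A_{V'})\le C\,\bbP(A_V)\bbP(A_{V'})$. By the Kochen--Stone lemma, infinitely many $A_V$ occur with positive probability.

Changing finitely many edge clocks affects only the sets $V$ that meet these edges, and each vertex lies in at most one $V$ for which $A_V$ occurs. By Kolmogorov's zero--one law, the probability is one. As every $\cG_t$ is finite, $L_t\ge k$ at arbitrarily large times. \qed

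\subsection{Proof of Theorem~\ref{thm:dich}}

The total rate at vertex $i$ is of order $w_i$. By the law of large numbers and Appendix~\ref{app:back}, almost surely
\[
N_t^{(e)}\asymp t,\qquad N_t\asymp\sum_i(1-e^{-tw_i})=\int_0^t\psi(u)\,\dd u\ge t\psi(t).
\]

(i) Let $k=k^*+1$. As $\psi$ is decreasing, $t\psi(t)^k\le\int_0^\infty\psi^k<\infty$. Thus $N_t=O(t^{1-1/k})$. A geodesic to vertex $1$ of length more than $k$ would start with a $k$-set that violates \eqref{eq:adjacent}. So $D_t\le2k$ for all large $t$.

(ii) If $k^*=\infty$, then $\psi(t)=O(t^{-\delta})$ fails for every $\delta>0$. With $N_t\le2N_t^{(e)}$, this proves the first assertion.

Next, $\lambda\ge g'(0)=-t\psi'(tS)$, and $-\psi'$ is decreasing. If $\lambda\le t^{-\delta}$ for all large integers $t$, then $-\psi'(u)=O(u^{-1-\delta})$ and $\psi(u)=O(u^{-\delta})$, which is impossible. Hence $\lambda=t^{-o(1)}$ along some sequence of integers. Along this sequence $q\ge\lambda^2/16=t^{-o(1)}$, and so $\kappa\to\infty$. By Theorem~\ref{thm:main}, $D_t\to\infty$ in probability along it. Therefore $\limsup D_t=\infty$ almost surely. \qed

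\section{Proof of Theorem~\ref{thm:power}}\label{app:power}

Fix $b$. We prove that, for some $\delta'>0$, the stated bounds hold for all intermediate graphs simultaneously with probability $1-O(t^{-\delta'})$.

This is enough. For the Caron--Fox model, take $b=1$. A comparable model can be built from the same standard exponential variables as the Poisson model, so that $\cG_t$ lies between the Poisson graphs at times $c_0t$ and $Ct$ for every $t$. Apply the claim at the times $2^j$ with $b=2C/c_0$, and use Borel--Cantelli. The Hollywood graph with $t$ edges is the Poisson graph at a time that is almost surely asymptotic to a constant times $t$, so the same argument applies.

\paragraph{Weights.} Put $\beta=1-\alpha$. Let $A(y)$ be the tail function in the hypothesis, and let $M(y)$ be $\sum_{w_i\le y}w_i$ if $r=1$ and $\int_{(0,y]}w\,\nu(\dd w)$ if $r=2$. For every $\delta>0$,
\[
y^{1+\delta}\big(A(y^{1+\delta})-A(y)\big)\le M(y)\le\int_0^yA(u)\,\dd u .
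\]
Hence $M(y)=y^{\beta+o(1)}$. If $r=2$, the sum $\sum_{w_i\le y}w_i$ has mean $tM(y)$ and variance at most $tyM(y)$. In both cases we obtain $S\asymp1$, $n\asymp t^r$, $d_i\asymp tw_i$, and
\begin{equation}\label{eq:mass}
\pi\{i:w_i\le t^{-s}\}=t^{-s\beta+o(1)}\qquad\text{for each fixed }s>0 .
\end{equation}
Consequently $\rho(H)\le t^{-\beta/2+o(1)}$. Splitting at $d_i=t^\delta$ and letting $\delta\downarrow0$, we see that $\rho(K)$, $g(1/2)$ and $g'(1/2)$ are all at most $t^{-\beta+o(1)}$.

\paragraph{Upper bounds.} Recall that $r=\beta x$. The bound in Lemma~\ref{lem:robust}(a) is at most $t^{\beta(x-k-1)+o(1)}$ for $J=K$, and at most $t^{\beta(x-k-1/2)+o(1)}$ for $J=H$. The exponents are negative for $k=\lfloor x\rfloor$ and $k=\lfloor x+\frac12\rfloor$, respectively. Thus \eqref{eq:parity} gives $D_t\le\lfloor2x\rfloor+r$. Lemma~\ref{lem:robust}(b) with $k=\lfloor x\rfloor+1$ gives $L_t\le\lfloor x\rfloor$.

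\paragraph{Lower bounds.} Take $\delta>0$ small and $Q=\{i:t^{-2\delta}<d_i\le t^{-\delta}\}$. By \eqref{eq:mass}, $\pi(Q)=t^{-(1+\delta)\beta+o(1)}$, while $\pi_i=O(t^{-1-\delta})$ on $Q$. So Lemma~\ref{lem:robust}(c) applies to every fixed $k$, with $\gamma\ge t^{-\beta-3\delta}$.

If $2\le k<x$, the expected number of isolated $k$-paths is at least $t^\delta$ for small $\delta$. Lemma~\ref{lem:count} gives $L_t\ge k$, and hence the lower bound on $L_t$.

Let $j=\lceil2x\rceil-1\ge2$ and $k=\lfloor j/2\rfloor$. Take $y=t^{-\delta}$ if $j$ is even, and $y=t^{-1/2-\delta}$ if $j$ is odd. By \eqref{eq:mass}, $\pi(B(y))=y^{\beta+o(1)}$. The expected number of $k$-paths that hang from $B(y)$ by an end is at least $t^{\beta(x-j/2)-O(\delta)}\ge t^\delta$. By Lemma~\ref{lem:count}, there are two of them. By Lemma~\ref{lem:anchor}, outside an event of probability $O(y^{\alpha+o(1)}+t^{-2\delta})$, their anchors are at distance at least $r$ if $j$ is even, and at least $r+1$ if $j$ is odd. In both cases $D_t\ge j+r$. All the failure probabilities above are polynomially small. \qed

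\section{Proofs of Theorems~\ref{thm:rapid} and~\ref{thm:rb}}

We first replace sums over the weights by integrals. Let $M(y)=\int_0^yw\,\nu(\dd w)$ and $u=rtS\asymp t$. As a process in $y$, the difference $t^{1-r}\sum_{w_i\le y}w_i-M(y)$ is a martingale with variance at most $yM(y)$. By Kolmogorov's maximal inequality,
\begin{equation}\label{eq:uniform}
\sup_{y\le t^{-1/3}}\big|S\,\pi\{i:w_i\le y\}-M(y)\big|=O(t^{-1/7})
\end{equation}
outside an event of probability $O(t^{-1/21})$. If $r=1$, Borel--Cantelli along $t=2^j$ shows that \eqref{eq:uniform} holds almost surely for all large $t$.

Suppose that $f$ has supremum and total variation $O(1)$, and that $|f(d)|\le e^{-d/4}$ for $d>R$. Integration by parts gives
\begin{equation}\label{eq:integral}
\sum_i\pi_if(d_i)=\frac1S\int_0^{t^{-1/3}}f(uw)\,w\,\nu(\dd w)+O(t^{-1/7}).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:rapid}}

Let $Q=\{i:1<d_i\le2\}$. By \eqref{eq:integral} and Potter's bounds, $\pi(Q)\asymp g'(1/2)\asymp\ell(t)$. In particular $\ell(t)\to0$, since $\pi(Q)\le h$. As $\ell(t)=t^{o(1)}$, the quantity $k_0=\log n/\log(1/\ell(t))$ tends to infinity and is $o(\log n)$.

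Fix $b$ and $0<\eps<1$. For $J=H$ and $k=\lceil(1+\eps)k_0\rceil$, the bound in Lemma~\ref{lem:robust}(a) is at most $n^{-\eps+o(1)}$. For $B=K$ and $k=\lfloor(1-\eps)k_0\rfloor$, the expected number of hanging paths in Lemma~\ref{lem:robust}(c) is at least $n^{\eps-o(1)}$. By Lemmas~\ref{lem:hubs} and~\ref{lem:count}, outside an event of polynomially small probability, every intermediate graph has
\[
2\lfloor(1-\eps)k_0\rfloor\le D_t\le2\lceil(1+\eps)k_0\rceil+r .
\]
As in Appendix~\ref{app:power}, it follows that $D_t\sim2k_0$ in the stated senses. Finally, $c_0n\ell(t)\le\bbE N_t\le Cn$, where the lower bound counts the vertices of $Q$. So $\log N_t\sim\log n$ by Appendix~\ref{app:back}. \qed

\subsection{Proof of Theorem~\ref{thm:rb}}

\paragraph{Parameters.} By \eqref{eq:rb}, $M(y)\sim c/\log(1/y)$. Substitute $d=uw$ in \eqref{eq:integral}. For $t^{-1/2}\le d\le t^{1/2}$, the measure $w\,\nu(\dd w)$ has density
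\[
\frac{c}{d\log^2t}\Big(1+O\Big(\frac{1+|\log d|}{\log t}\Big)\Big)
\]
in the variable $d$. It follows that, uniformly in $0\le z\le1/2$,
\[
g(z)\sim\frac c{S\log t},\qquad g'(z)=\frac{c\,(1+O(1/\log t))}{S(1-z)\log^2t},\qquad \rho(K)=O\Big(\frac{\log\log t}{\log^2t}\Big).
\]
Hence
\[
q\sim\frac c{S\log t},\qquad \lambda=\frac c{S\log^2t}\Big(1+O\Big(\frac1{\log t}\Big)\Big).
\]
Thus $nq^2\sim rc^2t^r/\log^2t$, and \eqref{eq:outside} gives the claim about $N_t-|\cC_t|$. By \eqref{eq:kappa},
\[
2\kappa=\frac{r\log t+\log\log t+O(1)}{\log\log t+\frac12\log(S/c)+O(1/\log t)}=a_t+1+o(1).
\]
For the diameter, it remains to show that $\lfloor2\kappa-2\eps\rfloor+r\le D_t\le\lfloor2\kappa+2\eps\rfloor+r$ whp, for every $\eps>0$.

\paragraph{Upper bound.} We have $\rho(K)\le\lambda^{1-o(1)}$. By \eqref{eq:uniform}, $\rho(H)\le h=O(1/\log t)$, so $\rho(H)\le\lambda^{1/2-o(1)}$. Apply Lemma~\ref{lem:depth} to $K$ with $\theta=1$ and to $H$ with $\theta=1/2$. Then use \eqref{eq:parity} with $x=\kappa+\eps$.

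\paragraph{Lower bound.} Let $j=\lfloor2\kappa-2\eps\rfloor$ and $k=\lfloor j/2\rfloor$.

If $j$ is even, then $k\le\kappa-\eps$. Take $y=1/\log t$. Chebyshev's inequality gives $\pi(B(y))\asymp1/\log\log t=\lambda^{o(1)}$ whp. By Lemma~\ref{lem:deep} with $\theta=0$ and Lemma~\ref{lem:anchor}, whp two trees with $k$ generations hang from anchors at distance at least $r$.

If $j$ is odd, then $k\le\kappa-1/2-\eps$. Take $y=t^{-2/3}$. By \eqref{eq:uniform}, $\pi(B(y))\sim c/(2S\log t)=\lambda^{1/2+o(1)}$. The same two lemmas, now with $\theta=1/2$, give anchors at distance at least $r+1$.

In both cases $D_t\ge j+r$. The graph frequency model is handled as in Appendix~\ref{app:main}. In the odd case we also note that an extra edge joins the two anchors with probability $O(ty^4)\to0$.

\paragraph{Small components.} Since $g(1/2)\asymp1/\log t$, Lemma~\ref{lem:robust}(b) gives $L_t\le(1+\eps)\log n/\log\log t$ whp. For the lower bound, let $k=\lfloor(1-\eps)\log n/\log\log t\rfloor$. We count isolated stars with a centre in $\{i:k<d_i\le2k\}$ and $k-1$ leaves in $\{i:d_i\le1\}$. By \eqref{eq:integral}, these sets have $\pi$-mass of order $1/\log^2t$ and $1/\log t$. Removing $k$ vertices from the second set reduces its mass by at most $k/n$. By \eqref{eq:tree}, the expected number of such stars is at least
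\[
n\,\frac{c_0}{\log^2t}\,\frac{k^{k-2}e^{-2k}}{(k-1)!}\Big(\frac{c_0}{\log t}\Big)^{k-1}\ge n^{\eps-o(1)} .
\]
Lemma~\ref{lem:count} gives $L_t\ge k$ whp. Since $\log N_t\sim\log n$ and $\log\log N_t\sim\log\log t$, the proof is complete. \qed

\section{Background results}\label{app:back}

\paragraph{Cayley's formula.} For positive numbers $(x_v)_{v\in V}$ with $|V|=k\ge2$,
\begin{equation}\label{eq:cayley}
\sum_{T\text{ tree on }V}\ \prod_{\{u,v\}\in T}x_ux_v=\Big(\prod_{v\in V}x_v\Big)\Big(\sum_{v\in V}x_v\Big)^{k-2}.
\end{equation}

\paragraph{The Kochen--Stone lemma} \citep{KS64}. If $\sum_j\bbP(A_j)=\infty$ and $\bbP(A_i\cap A_j)\le C\,\bbP(A_i)\bbP(A_j)$ for all $i\ne j$, then infinitely many $A_j$ occur with positive probability.

\paragraph{Potter's bounds.} If $\ell$ is slowly varying and $\delta>0$, then $\ell(y)/\ell(x)\le2\max(y/x,x/y)^\delta$ for all large $x$ and $y$.

\paragraph{The vertex count} \citep[see][Section 6]{J18}. In a graph with independent edges, the covariance of the events that $i$ and $j$ are isolated is at most the probability that $\{i,j\}$ is a component. Summing over pairs gives
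\begin{equation}\label{eq:var}
\operatorname{Var}N_t\le2\,\bbE N_t .
\end{equation}
In an edge-exchangeable model run in continuous time, $N_t$ is nondecreasing and $\bbE N_t$ increases continuously to infinity. Borel--Cantelli at the times when $\bbE N_t=j^2$, $j\in\mathbb N$, then gives $N_t\sim\bbE N_t$ almost surely.

\end{document}
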